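# What Is Exact Sparsity Worth? Instance-Optimal Experimental Design and Lower Bounds for Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear bandit algorithms based on PopArt (Jang, Zhang and Jun, 2022) use sparsity to confine the $s$-sparse parameter to an $\ell_1$ ball of radius about $s/\sqrt n$. We ask whether exact sparsity carries any further information inside this ball. We prove that dense shifts of nearly this size can be imitated by sparse random vectors, whatever the design. As a result, one convex criterion gives the minimax error of estimating any finite set of linear functionals, up to logarithms, for every nonadaptive design with a compatibility constant bounded below. The same tool shows that *every* well-conditioned arm set of dimension at least $s^2$ forces regret $\tilde\Omega(s\sqrt n)$, and that PopArt has near-optimal simple regret on each of them. There is one exception: with several targets, adaptive designs can use exact sparsity to gain a factor of order $\sqrt s$, and no more.

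## 1 Introduction

In a sparse linear bandit, the mean reward of an arm $a\in\mathcal A\subset[-1,1]^d$ is $\langle a,\theta\rangle$, where $\theta$ has at most $s$ nonzero entries. Hao et al. [15] showed that an arm set with a good exploration distribution admits regret nearly independent of $d$. Jang et al. [16] improved this with the PopArt estimator and the design criterion
$$H_*^2=\min_\mu\max_i\,(Q(\mu)^{-1})_{ii},\qquad Q(\mu)=\mathbb E_{X\sim\mu}XX^\top .$$
They prove $\|\hat\theta-\theta\|_1=\tilde O(sH_*/\sqrt n)$ and then apply Hölder's inequality to every arm.

This last step forgets that $\theta$ is sparse, which looks wasteful. The ball contains vectors spread over all $d$ coordinates, and a learner who knew the support would pay only $\sqrt{s\log|\mathcal A|}$ in place of $s$. The lower bound of [16] covers one constructed family of arm sets. We therefore ask: *for a given arm set and design, is exact sparsity worth more than the $\ell_1$ ball that it certifies?*

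| Problem | Rate | Arm sets covered |
|---|---|---|
| Regret [16] | $\Omega((sn)^{2/3})$ | one constructed family |
| Regret [22, Theorem 24.1] | $\Omega(s\sqrt n)$ | the hypercube |
| Regret (Corollary 3) | $\tilde\Omega(s\sqrt n)$ | all well-conditioned sets |
| Simple regret (Corollary 3) | $\tilde\Theta(s/\sqrt n)$ | all well-conditioned sets |
| Estimation, nonadaptive or one target (Corollary 2) | $\tilde\Theta(\Gamma_s/\sqrt n)$ | all sets with $\kappa_*=O(1)$ |
| Estimation, adaptive (Theorem 3) | $\Omega(\Gamma_{\sqrt s}/\sqrt n)$ | all sets |

*Table 1: Rates for $d,n\ge s^2$. The criterion $\Gamma_r$ is defined in (6), and $\kappa_*\le H_*$ in Section 2.*

**First** (Section 3), we determine the minimax error design by design. The resulting criterion is convex, and it extends both $H_*$ and Elfving's theorem. It also shows that $(Q^{-1})_{ii}$ is not in general the statistical limit for a coordinate, as was speculated in [16]. We then find the largest possible benefit of adaptivity.

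**Second** (Section 4), we give a bandit lower bound that holds on every well-conditioned arm set. It implies that sparsity is useless on $K\le s^2$ orthogonal sign vectors.

**Third** (Section 5), we present the tool behind these results. Maurey's sampling argument [24] converts dense vectors into sparse ones up to $\ell_1$ radius $\sqrt{s/n}$. We reach radius $s/\sqrt{n\log s}$, against adaptive learners and with no assumption on the correlations between features.

The lower bounds and the adaptivity gap are the new contributions. Our estimator combines known ideas, which we credit in Section 3 and Appendix A.

## 2 Problem Definition and Preliminaries

**Sparse linear bandits.** Let $\mathcal A\subset[-1,1]^d$ be finite. In round $t\le n$, the learner selects $A_t\in\mathcal A$ and observes $Y_t=\langle A_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. The parameter lies in
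$$\Theta_s=\{\theta:\|\theta\|_0\le s,\ \max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1\}.$$
The regret is $\mathrm{Reg}(n)=\sum_t\max_a\langle a-A_t,\theta\rangle$. A final recommendation $\hat A\in\mathcal A$ has simple regret $\mathrm{SR}(n)=\max_a\langle a-\hat A,\theta\rangle$.

**Experimental design.** Let $\mathcal C\subset\mathbb R^d$ be a finite set of targets. A procedure has *accuracy* $\varepsilon$ if, for every $\theta\in\Theta_s$, its estimates satisfy $\max_{c\in\mathcal C}|\hat y_c-\langle c,\theta\rangle|\le\varepsilon$ with probability at least $3/4$.

A procedure is *nonadaptive* if it draws $(A_1,\dots,A_n)$, from any joint law, before seeing the responses. Its *average design* is the law of $A_T$ for uniform $T\in[n]$. We write $\mathrm{Err}^{\rm na}_n$ and $\mathrm{Err}^{\rm ad}_n$ for the infimal accuracy of nonadaptive and of arbitrary procedures.

**Conditioning.** Let $\|v\|_Q^2=v^\top Qv$ and $H^2(Q)=\max_i(Q^{-1})_{ii}$, with $H(Q)=\infty$ for singular $Q$. Define the compatibility constant
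$$\phi^2(Q)=\min_{|S|=s}\ \min_{v\ne0:\ \|v_{-S}\|_1\le\|v_S\|_1}\frac{s\|v\|_Q^2}{\|v_S\|_1^2}.$$
Put $\kappa(Q)=\min\{H(Q),\phi^{-2}(Q)\}\ge1$ and $\kappa_*=\inf_\mu\kappa(Q(\mu))$. Thus $\kappa$ is bounded if either PopArt's constant or the Lasso's is. We call $\mathcal A$ *well-conditioned* if some $Q(\mu)$ has all its eigenvalues between two positive constants.

**Change of measure.** Let $P_\theta$ be the law of the learner's history, including its internal randomness. For a prior $\Pi$, let $P_\Pi=\int P_\theta\,d\Pi(\theta)$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_\theta,P_{\theta+v})\le\tfrac12\Big(\mathbb E_\theta\sum_t\langle A_t,v\rangle^2\Big)^{1/2}.\tag{1}$$
Hence a procedure of accuracy $\varepsilon$ obeys the two-point bound
$$\theta\in\Theta_s,\quad\mathbb E_0\sum_t\langle A_t,\theta\rangle^2\le\tfrac14\quad\Longrightarrow\quad\max_{c\in\mathcal C}|\langle c,\theta\rangle|\le2\varepsilon.\tag{2}$$
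Indeed, the success events for $0$ and $\theta$ have $P_0$-probabilities at least $3/4$ and $1/2$, so they intersect.

**Notation.** We set $L_s=\sqrt{\ln(es)}$ and $m=2d+|\mathcal C|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3 Instance-Optimal Regression and Experimental Design for Sparse Models

For $r>0$, define
$$\gamma_r(c,Q)=\max_{\|v\|_Q\le1,\ \|v\|_1\le r}\langle c,v\rangle=\min_w\big\{\|w\|_Q+r\|c-Qw\|_\infty\big\}.\tag{3}$$
The equality is the formula for the support function of an intersection of two convex sets with a common interior point. The quantity $\gamma_r$ is Donoho's modulus of continuity [11] for an $\ell_1$ ball, and its definition does not involve exact sparsity. It is nondecreasing in $r$, and $\gamma_{tr}\le t\gamma_r$ for $t\ge1$. For invertible $Q$ and large $r$, we have $\gamma_r(e_i,Q)^2=(Q^{-1})_{ii}$.

**PopArt with biased weights.** PopArt estimates $\theta_i$ using the unbiased weight $Q^{-1}e_i$. Algorithm 1 adds the weights from (3), which accept some bias in return for lower variance. Such weights come from the debiased Lasso [17, 27] and residual balancing [3]. The last step is a polyhedral estimate [18].

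> **Algorithm 1.** *Input:* $n$ observations with $A_t$ i.i.d. from $\mu$, the matrix $Q=Q(\mu)$, a radius $r$, and a failure rate $\delta$.
>
> 1. Let $\mathcal W$ contain every $e_j$, every $Q^{-1}e_j$ if $Q$ is invertible, and a minimizer $w_c$ of (3) for each $c\in\mathcal C$.
> 2. For $w\in\mathcal W$, let $\hat M_w$ be Catoni's estimate of the mean of $\langle w,A_t\rangle Y_t$, with variance bound $2\|w\|_Q^2$.
> 3. Set $\lambda=\sqrt{8\ln(2m/\delta)/n}$. Return a vector $\hat\theta$ of least $\ell_1$ norm such that $|w^\top Q\hat\theta-\hat M_w|\le\lambda\|w\|_Q$ for all $w\in\mathcal W$, or $0$ if none exists.

**Theorem 1.** *Let $\theta\in\Theta_s$ and $n\ge4\ln(2m/\delta)$. With probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|_1\le8\kappa(Q)s\lambda,\tag{4}$$
$$|\langle c,\hat\theta-\theta\rangle|\le8\lambda\max\{1,\kappa(Q)s/r\}\,\gamma_r(c,Q)\quad\text{for all }c\in\mathcal C.\tag{5}$$

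*Proof.* The variable $\langle w,A_t\rangle Y_t$ has mean $w^\top Q\theta$ and second moment at most $2\|w\|_Q^2$. By Lemma 1 (Appendix B) and a union bound, $\theta$ is feasible with probability at least $1-\delta$. On this event, $\Delta=\hat\theta-\theta$ satisfies $|w^\top Q\Delta|\le2\lambda\|w\|_Q$ for all $w\in\mathcal W$. Minimality gives $\|\Delta_{-S}\|_1\le\|\Delta_S\|_1$ for any $S\supseteq\operatorname{supp}\theta$ of size $s$.

The weights $Q^{-1}e_j$ give $\|\Delta\|_\infty\le2\lambda H(Q)$, so $\|\Delta\|_1\le4s\lambda H(Q)$. The weights $e_j$ give
$$\phi^2(Q)\|\Delta_S\|_1^2/s\le\Delta^\top Q\Delta\le2\lambda\|\Delta\|_1\le4\lambda\|\Delta_S\|_1,$$
so $\|\Delta\|_1\le8s\lambda/\phi^2(Q)$. This proves (4). Finally,
$$|\langle c,\Delta\rangle|\le2\lambda\|w_c\|_Q+\|c-Qw_c\|_\infty\|\Delta\|_1,$$
which gives (5). ∎

The proof uses sparsity only through (4). Our main result says that essentially nothing is lost.

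**Theorem 2.** *Let $n\ge s^2$, and consider any procedure of accuracy $\varepsilon$ for a target $c$. If $\|v\|_1\le s$ and $\mathbb E_\theta\sum_t\langle A_t,v\rangle^2\le n$ for all $\theta\in\mathbb R^d$, then $\varepsilon\gtrsim\langle c,v\rangle/(L_s\sqrt n)$. In particular, every nonadaptive procedure with average design $\mu$ satisfies*
$$\varepsilon\gtrsim\frac{\gamma_s(c,Q(\mu))}{L_s\sqrt n}.$$

Theorem 2 assumes nothing about $Q(\mu)$. It is proved in Section 5, and the remaining results of this section are proved in Appendix D. Both bounds also apply to a deterministic design matrix, with no restriction on $n$.

**Corollary 1.** *Let $Y=\mathbf X\theta+\eta$, where $\mathbf X\in\mathbb R^{n\times d}$ has column norms at most $\sqrt n$ and $\theta$ ranges over all $s$-sparse vectors. Let $Q=\mathbf X^\top\mathbf X/n$. For every target $c$, the optimal accuracy $\varepsilon^*$ satisfies*
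$$\frac{\gamma_s(c,Q)}{L_s\sqrt n}\lesssim\varepsilon^*\lesssim\kappa(Q)\,\gamma_s(c,Q)\sqrt{\frac{\ln(2d)}n}.$$

**Is $(Q^{-1})_{ii}$ the statistical limit?** Suppose that $\|Q^{-1}e_i\|_1\le s\sqrt{(Q^{-1})_{ii}}$. Then $Q^{-1}e_i/\sqrt{(Q^{-1})_{ii}}$ is feasible in (3), so $\gamma_s(e_i,Q)^2=(Q^{-1})_{ii}$. In this case PopArt estimates $\theta_i$ optimally up to logarithms, even when $Q^{-1}e_i$ is dense. In general, the speculation fails.

**Proposition 1.** *For $d>s^2$, there is a design on $\{-1,1\}^d$ with $\kappa(Q)\le36$, $(Q^{-1})_{11}=(d+2)/3$ and $s/3\le\gamma_s(e_1,Q)\le s$.*

On this design, $\theta_1$ can be estimated, and hence tested, at scale $\tilde O(s/\sqrt n)$. This can be far below $\sqrt{d/n}$.

**The optimal design.** Theorems 1 and 2 single out the criterion
$$\Gamma_r=\min_\mu\max_{c\in\mathcal C}\gamma_r(c,Q(\mu)).\tag{6}$$
For coordinate targets, removing the $\ell_1$ constraint from (3) turns it into $H_*$.

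**Proposition 2.**

1. *A semidefinite program computes $\Gamma_r$, and a corresponding design, within a factor of $2$.*
2. *If $\mathcal C=\{c\}$, then $\Gamma_r$ is the least $g\ge0$ with $c\in g\operatorname{conv}\big(\mathcal A\cup(-\mathcal A)\cup[-1/r,1/r]^d\big)$. Equivalently,*
$$\Gamma_r=\max\{\langle c,v\rangle:\max_{a\in\mathcal A}|\langle a,v\rangle|\le1,\ \|v\|_1\le r\}.$$
3. *If $\mathcal C=\mathcal A$, then $\min\{r,\sqrt d\}/(3H_*)\le\Gamma_r\le\min\{r,\sqrt d\}$.*

**Corollary 2.** *For $n\ge\max\{s^2,4\ln(8m)\}$,*
$$\frac{\Gamma_s}{L_s\sqrt n}\lesssim\mathrm{Err}_n^{\rm na}\lesssim\kappa_*\Gamma_s\sqrt{\frac{\ln m}n}.$$
*If there is a single target, the same bounds hold for $\mathrm{Err}_n^{\rm ad}$.*

Without the cube, Proposition 2(2) is Elfving's theorem [13]. So, for one target and bounded $\kappa_*$, sparsity is worth the same as being given the extra arms $[-1/s,1/s]^d$, up to logarithms. Proposition 2(3) concerns the Hölder step of [16]. On every arm set with $H_*=O(1)$ and $d\ge s^2$, no nonadaptive method estimates all the rewards substantially better.

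**The value of adaptivity.** With several targets, the answer changes.

**Theorem 3.**

1. *For all $\mathcal A$, $\mathcal C$ and $n\ge s$, we have $\mathrm{Err}_n^{\rm ad}\ge\Gamma_{\sqrt s}/(6\sqrt n)\ge\Gamma_s/(6\sqrt{sn})$.*
2. *For every $s$, there are $\mathcal A$ and $\mathcal C\subset\mathcal A$ with $d=O(s^4)$ and $H_*^2\le32$ such that, for an absolute constant $C$ and all $n\ge Cs^2L_s^2$,*
$$\mathrm{Err}_n^{\rm na}\gtrsim\frac{s}{L_s\sqrt n}\qquad\text{and}\qquad\mathrm{Err}_n^{\rm ad}\lesssim L_s^2\sqrt{\frac sn}.$$

This gain comes from exact sparsity. If $\theta$ ranged over the whole ball of radius $s/\sqrt n$, the argument for (2) would force accuracy at least $\Gamma_s/(4\sqrt n)$ even for adaptive procedures.

## 4 Sparse Linear Bandits on Every Well-Conditioned Arm Set

In view of Theorem 3, one might hope that a bandit algorithm can gain a factor $\sqrt s$ on a favorable arm set. The next theorem rules this out whenever the arms vary in many directions.

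**Theorem 4.** *Let $\Sigma\ne0$ be the centered covariance matrix of any distribution on $\mathcal A$. Put $\alpha=\operatorname{tr}(\Sigma)/d$ and $K=d/\lambda_{\max}(\Sigma)$. For every algorithm and every $n$, there is an $s$-sparse $\theta$ with $\|\theta\|_1\le1$ such that*
$$\mathbb E\,\mathrm{SR}(n)\gtrsim\alpha^3\min\Big\{1,\ \frac{s}{L_s\sqrt n},\ \sqrt{\frac Kn}\Big\}.$$
*The same statement holds with $\mathbb E\,\mathrm{Reg}(n)/n$ in place of $\mathbb E\,\mathrm{SR}(n)$.*

The proof is in Appendix E. Adding further arms from $[-1,1]^d$ cannot weaken the bound.

**Corollary 3.**

1. *If $\mathcal A$ is well-conditioned and $d,n\ge\max\{s^2,2\}$, then the minimax regret is $\Omega(s\sqrt n/L_s)$. The minimax simple regret is $\tilde\Theta(s/\sqrt n)$, and PopArt attains it.*
2. *If $\mathcal A$ consists of $K$ orthogonal sign vectors, with $2\le K\le\min\{s^2,n\}$, then the minimax regret is $\tilde\Theta(\sqrt{Kn})$.*

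*Proof.* For (1), suppose $c_1I\preceq Q(\mu)\preceq c_2I$. The centered covariance is a rank-one reduction of $Q(\mu)$, so $\alpha\ge c_1(d-1)/d$ and $K\ge d/c_2$. Theorem 4 gives the lower bounds. Acting greedily on an estimate gives $\mathrm{SR}(n)\le2\|\hat\theta-\theta\|_1$, which is $\tilde O(s/\sqrt n)$ by (4) or by [16, Theorem 1].

For (2), the uniform design has $\alpha=1-1/K$ and $\lambda_{\max}(\Sigma)=d/K$. The upper bound is the usual one for $K$-armed bandits [22]. ∎

Under a minimum signal condition, [16, Theorem 4] obtains the leading term $\sqrt{sn\log(|\mathcal A|n)}$. Part (1) shows that, without the condition, this $\sqrt s$ dependence is impossible on every well-conditioned arm set with $d\ge s^2$.

In part (2), ignoring the features is near-optimal. This is so even though $s\operatorname{polylog}d$ random Hadamard rows already have the restricted isometry property [25].

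## 5 Matching lower bounds

Theorems 2 and 4 rest on the following result. Here $\Pi+v$ denotes the law of $\theta+v$ for $\theta\sim\Pi$.

**Theorem 5 (Sparse imitation of dense shifts).** *There is an absolute constant $C\ge1$ with the following property. Let $n\ge1$, $\omega\ge1$, $\beta\in[0,\infty)^d$ and $\rho=\|\beta\|_1$. There are product priors $\Pi_v$, indexed by the vectors $v$ with $|v_j|\le\beta_j$ for all $j$, such that:*

1. *Under $\Pi_v$,*
$$\mathbb E\theta=v,\qquad\mathbb E\|\theta\|_0\le C\omega\rho\sqrt n,\qquad\mathbb E\|\theta\|_1\le C\rho,\qquad\sum_j\operatorname{Var}\theta_j\le\frac{C\rho}{\omega\sqrt n}.$$
2. *For every adaptive learner whose queries $A_t\in\mathbb R^d$ always satisfy $\max_j\sum_tA_{tj}^2\le2n$,*
$$\mathrm{TV}(P_{\Pi_v},P_{\Pi_0+v})\le C\rho\sqrt n\,e^{-\omega^2/4}.$$

The proof, in Appendix C, has two ingredients.

**Hiding one shift.** Each coordinate of $\Pi_0$ is usually zero and occasionally takes a small random value. A shift destroys the atom at zero. We move the atom back and alter the continuous part so that the low frequencies of the distribution do not change. Gaussian noise suppresses the remaining frequencies. This one-dimensional device comes from lower bounds for estimating a null distribution [5, 20].

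**Replacing coordinates one at a time.** Correlated features and adaptive sampling prevent the usual product calculation. However, once the other coordinates are fixed, an adaptive experiment says no more about $\theta_j$ than one Gaussian observation does. We can therefore use Lindeberg's replacement method. The errors add up, but each is exponentially small in $\omega^2$.

One difficulty remains in Theorem 2. Under our priors, $\langle c,\theta\rangle$ may fluctuate by more than the shift we want to hide. We handle this by treating a noisy copy of the target as an extra observation.

*Proof of Theorem 2.* Assume $c\ne0$ and put $\tau=\|c\|_\infty/\sqrt n$. Applying (2) to $e_j/(2\sqrt n)$, where $|c_j|=\|c\|_\infty$, gives $\tau\le4\varepsilon$.

Let $u=v/(300CL_s\sqrt n)$. Apply Theorem 5 with $\beta_j=|u_j|$ and $\omega=2L_s$, so that $e^{-\omega^2/4}=1/(es)$. By Markov's inequality and $n\ge s^2$, both $\Pi_0$ and $\Pi_u$ give probability at least $0.99$ to the set $\{\|\theta\|_0\le s,\|\theta\|_1\le1\}\subset\Theta_s$. The bound in Theorem 5(2) is at most $0.01$.

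After the procedure outputs $\hat y$, append the query $\sqrt n\,c/\|c\|_\infty$. Its response, multiplied by $\tau$, is $\tilde y=\langle c,\theta\rangle+\tau Z$ with $Z$ standard Gaussian. Since $\mathbb P(|Z|>3)<0.01$, the event
$$|\hat y-\tilde y|\le\varepsilon+3\tau$$
has probability at least $0.73$ under $P_{\Pi_u}$. The extended learner satisfies the hypothesis of Theorem 5(2), so this event has probability at least $0.72$ under $P_{\Pi_0+u}$.

Thus, if $\theta\sim\Pi_0$ and the data come from $\theta+u$, the event
$$|\hat y-\langle c,\theta+u\rangle|\le\varepsilon+6\tau\tag{7}$$
has probability at least $0.71$. This event does not involve the extra query. By (1) and the hypothesis on $v$, it keeps probability at least $0.70$ when the data come from $\theta$ instead.

In that experiment, we also have $|\hat y-\langle c,\theta\rangle|\le\varepsilon$ with probability at least $0.74$. This event intersects (7), so $\langle c,u\rangle\le2\varepsilon+6\tau\le26\varepsilon$.

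For a nonadaptive procedure, $\mathbb E_\theta\sum_t\langle A_t,v\rangle^2=n\|v\|_{Q(\mu)}^2$, so we may take $v$ to be the maximizer in (3). ∎

## 6 Conclusion

For nonadaptive designs with bounded $\kappa$, exact sparsity is worth the $\ell_1$ ball it certifies, up to logarithms. The same holds for adaptive estimation of one target, and for simple regret on well-conditioned arm sets. With several targets, adaptivity can gain a factor of order $\sqrt s$.

Three questions remain open. Our estimation bounds differ by the factor $\kappa$, so they do not determine the rate of badly conditioned designs. We do not know whether $H_*=O(1)$ alone implies the conclusion of Corollary 3(1). Finally, we have no criterion that locates the adaptive error between $\Gamma_{\sqrt s}/\sqrt n$ and $\Gamma_s/\sqrt n$ on each instance.

# Appendix

## A Related work

**Sparse linear bandits.** The optimality results of [15, 16, 26] are worst-case over arm sets. On the hypercube, the rate is $\tilde\Theta(s\sqrt n)$ [21, 22]. That lower bound holds even with known support and relies on exponentially many arms, whereas Theorem 4 needs only $s^2$ arms. The decision-estimation coefficient [14] applies to every arm set. However, its upper and lower bounds use radii that differ by the square root of an estimation complexity, roughly $\sqrt{s\log d}$ here. This is the factor we study.

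**Linear functionals of sparse vectors.** The modulus of continuity determines the risk over convex classes [11], but not over nonconvex ones [6]. Sharp sparse rates are known for the sum of coordinates in the sequence model [9]. Cai and Guo [4] give minimax rates over classes of random designs, and Chen et al. [8] separate two models of $\ell_\infty$ recovery. Estimators for general designs appear in [3, 17, 18, 19, 27]. We are not aware of an earlier lower bound for exact sparsity that matches such estimators for every compatible design and every functional.

**Experimental design and adaptivity.** Eftekhari et al. [12] study $c$-optimal designs for sparse models. Adaptivity gives limited gains in mean squared error for unit-norm measurements [2]. It can give large gains for constrained measurements [10] and for best arm identification in dense models [23]. Theorem 3 concerns estimation on arm sets with bounded $H_*$, and finds the largest possible gap there.

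## B Catoni's estimator

**Lemma 1** ([7]). *Given $n>2\ln(1/\epsilon)$ i.i.d. variables and an upper bound $V$ on their variance, Catoni's estimator is within*
$$\sqrt{\frac{2V\ln(1/\epsilon)}{n-2\ln(1/\epsilon)}}$$
*of their mean with probability at least $1-2\epsilon$.*

Theorem 1 uses $\epsilon=\delta/(2m)$. If $\|w\|_Q=0$, the variables vanish almost surely and we set $\hat M_w=0$.

## C Proof of Theorem 5

### C.1 Hiding one shift

Let $\varphi$ be the standard Gaussian density.

**Lemma 2.** *There are absolute constants $C_0,C_1\ge1$ with the following property. For $\omega\ge1$, $p\in[0,1]$ and $|b|\le p/(C_0\omega)$, there is a probability measure $\nu_{p,b}$ such that $\xi\sim\nu_{p,b}$ satisfies*
$$\mathbb P(\xi\ne0)=p,\qquad\mathbb E\xi=b,\qquad\mathbb E|\xi|\le3p/\omega,\qquad\mathbb E\xi^2\le4p/\omega^2,$$
*and*
$$\mathrm{TV}\big(\nu_{p,b}*\varphi,\ (\nu_{p,0}+b)*\varphi\big)\le C_1|b|e^{-\omega^2/4}.$$

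*Proof.* Fix a real, even Schwartz function $k$ whose Fourier transform $\hat k(t)=\int k(x)e^{-itx}dx$ equals $1$ on $[-1,1]$. Let $q(x)=\frac32(1+|x|)^{-4}$. This is an even probability density with first absolute moment $1/2$ and second moment $1$.

Since $k'$ decays rapidly, some $C_0\ge1$ satisfies $|k'(x+y)|\le C_0q(x)$ for all $x$ and all $|y|\le1$. Write $k_\omega(x)=\omega k(\omega x)$ and $q_\omega(x)=\omega q(\omega x)$. Define
$$\nu_{p,b}=(1-p)\delta_0+\Big[p\,q_\omega(x-b)+(1-p)\big(k_\omega(x-b)-k_\omega(x)\big)\Big]dx.$$
As $\omega|b|\le1$, the mean value theorem gives
$$|k_\omega(x-b)-k_\omega(x)|\le C_0\omega|b|\,q_\omega(x-b)\le p\,q_\omega(x-b).$$
So the bracket lies between $0$ and $2p\,q_\omega(x-b)$, and it integrates to $p$. Hence $\nu_{p,b}$ is a probability measure with the stated atom and moment bounds. Since $\int k=1$, its mean is $pb+(1-p)b=b$.

Let $f=\varphi-k_\omega*\varphi$. The two smoothed densities differ by $(1-p)(f(x)-f(x-b))$, whose $L_1$ norm is at most $|b|\|f'\|_1$. The Fourier transform of $f'$ is
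$$G(t)=it\,e^{-t^2/2}\big(1-\hat k(t/\omega)\big).$$
Both $G$ and $G'$ vanish on $(-\omega,\omega)$ and are $O((1+t^2)e^{-t^2/2})$, uniformly in $\omega\ge1$. By Cauchy–Schwarz and Plancherel,
$$\|f'\|_1\lesssim\big\|(1+x^2)^{1/2}f'\big\|_2\lesssim\|G\|_2+\|G'\|_2\lesssim e^{-\omega^2/4}.\qquad∎$$

### C.2 Replacing coordinates

**Lemma 3.** *Suppose a learner always satisfies $\max_j\sum_tA_{tj}^2\le N$. For product priors $\Pi=\bigotimes_j\pi_j$ and $\Pi'=\bigotimes_j\pi_j'$,*
$$\mathrm{TV}(P_\Pi,P_{\Pi'})\le\sum_j\mathrm{TV}\big(\pi_j*\mathcal N(0,1/N),\ \pi_j'*\mathcal N(0,1/N)\big).$$

*Proof.* By the triangle inequality, it suffices to change one marginal $j$. By convexity, we may also fix the other coordinates. Let $\theta^0$ have these coordinates and $\theta^0_j=0$.

Append the query $(N-\sum_tA_{tj}^2)^{1/2}e_j$. This can only increase the distance, and it makes $\sum_tA_{tj}^2=N$ exactly. Let $R_x$ be the law of the extended history under $\theta^0+xe_j$. The learner's sampling probabilities cancel in the likelihood ratio, so
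$$\frac{dR_x}{dR_0}=e^{xB-Nx^2/2},\qquad B=\sum_tA_{tj}\big(Y_t-\langle A_t,\theta^0\rangle\big).$$
This ratio has mean one for every real $x$. Therefore $B\sim\mathcal N(0,N)$ under $R_0$. The distance between the two mixtures is
$$\tfrac12\,\mathbb E\Big|\int e^{xB-Nx^2/2}\,(\pi_j-\pi_j')(dx)\Big|.$$
The same expression gives the distance for a single observation from $\mathcal N(x,1/N)$. ∎

### C.3 Completing the proof

Let $\sigma=1/\sqrt{2n}$ and $p_j=C_0\omega\beta_j/\sigma$. Define $\Pi_v$ coordinate by coordinate. If $p_j>1$, set $\theta_j=v_j$. Otherwise, set $\theta_j=\sigma\xi_j$ with $\xi_j\sim\nu_{p_j,v_j/\sigma}$. In both cases,
$$\mathbb E\theta_j=v_j,\qquad\mathbb P(\theta_j\ne0)\le p_j,\qquad\mathbb E|\theta_j|\le3C_0\beta_j,\qquad\operatorname{Var}\theta_j\le4C_0\sigma\beta_j/\omega.$$
Summing over $j$ proves part (1).

Now apply Lemma 3 to $\Pi_v$ and $\Pi_0+v$, with $N=2n$. Coordinates with $p_j>1$ have identical marginals. By Lemma 2, every other coordinate contributes at most $C_1\beta_je^{-\omega^2/4}/\sigma$. Summing proves part (2). ∎

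## D Proofs for regression and experimental design

### D.1 Proof of Corollary 1

The proof of Theorem 2 uses boundedness of the arms only to get $\sum_tA_{tj}^2\le n$ and to enforce the reward bound in $\Theta_s$. It uses $n\ge s^2$ only for the latter purpose. The reward bound is now absent, so the lower bound follows.

For the upper bound, run Algorithm 1 with $r=s$, $\delta=1/4$ and $\hat M_w=w^\top\mathbf X^\top Y/n$. This estimate is Gaussian, with mean $w^\top Q\theta$ and variance $\|w\|_Q^2/n$. So $\theta$ is feasible with probability at least $3/4$, and the proof of Theorem 1 applies. ∎

### D.2 Proof of Proposition 1

Let $X_1$ be a uniform sign. For $j\ge2$, let $X_j=X_1\zeta_j$, with independent signs $\zeta_j$ of mean $1/2$. Then
$$\|v\|_Q^2=\Big(v_1+\tfrac12\sum_{j\ge2}v_j\Big)^2+\tfrac34\sum_{j\ge2}v_j^2.$$
Maximizing $v_1$ over $\|v\|_Q\le1$ gives $(Q^{-1})_{11}=1+(d-1)/3$.

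The vector with $v_1=s/3$ and $v_j=-2s/(3(d-1))$ for $j\ge2$ has $\|v\|_1=s$ and $\|v\|_Q^2=s^2/(3(d-1))\le1$. So $\gamma_s(e_1,Q)\ge s/3$. The upper bound $s$ is immediate.

Now suppose $|S|=s$ and $\|v_{-S}\|_1\le\|v_S\|_1$. Put $x=\|v_{S\setminus\{1\}}\|_1$, so that $x\le\sqrt{4s/3}\,\|v\|_Q$. If $1\in S$, then $|v_1|\le\|v\|_Q+x+|v_1|/2$. Whether or not $1\in S$, it follows that
$$\|v_S\|_1\le2\|v\|_Q+3x\le6\sqrt s\,\|v\|_Q.$$
Hence $\phi^2(Q)\ge1/36$. ∎

### D.3 Proof of Proposition 2

**Part 1.** Minimize $t$ over $(t,\mu,(y_c)_{c\in\mathcal C})$ subject to
$$\begin{pmatrix}Q(\mu)&y_c\\y_c^\top&t\end{pmatrix}\succeq0,\qquad r^2\|c-y_c\|_\infty^2\le t\qquad(c\in\mathcal C).$$
The matrix constraint says that $y_c=Qw$ for some $w$ with $\|w\|_Q^2\le t$. By (3), the optimal value satisfies $\sqrt t\le\Gamma_r$, and the optimal design has criterion at most $2\sqrt t$.

**Part 2.** The two expressions have a common value $g$ by polarity. Any $v$ feasible for the second is feasible in (3) for every design, so $\Gamma_r\ge g$.

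Conversely, write $c=g(\sum_ax_aa+ty)$ with $t\ge0$, $\|x\|_1+t\le1$ and $\|y\|_\infty\le1/r$. Take $\mu(a)\propto|x_a|$, or any $\mu$ if $x=0$. Every $v$ feasible in (3) then satisfies
$$\langle c,v\rangle\le g\big(\|x\|_1\,\mathbb E_\mu|\langle X,v\rangle|+t\big)\le g.$$

**Part 3.** Hölder's inequality gives $\Gamma_r\le r$. The Kiefer–Wolfowitz theorem [22, Theorem 21.1], applied in the span of $\mathcal A$, gives a design with $\max_a|\langle a,v\rangle|\le\sqrt d\,\|v\|_Q$ for all $v$. Hence $\Gamma_r\le\sqrt d$.

For the lower bound, assume $H_*<\infty$. Let $\mu_*$ attain it, and put $Q_*=Q(\mu_*)$. Fix any $\mu$, and let $P$ project onto the eigenspaces of $Q(\mu)$ with eigenvalue at most $2$. Since $\operatorname{tr}Q(\mu)\le d$, we have $\operatorname{tr}P\ge d/2$.

For $X\sim\mu_*$, consider the projected PopArt weight $z=PQ_*^{-1}X$. It satisfies
$$\mathbb E\langle X,z\rangle=\operatorname{tr}P\ge d/2,\qquad\mathbb E\|z\|_2^2=\operatorname{tr}(PQ_*^{-1})\le dH_*^2.$$
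So some realization has $z\ne0$ and $\langle X,z\rangle\ge\sqrt d\,\|z\|_2/(2H_*)$. The vector $v=\min\{1/\sqrt2,r/\sqrt d\}\,z/\|z\|_2$ is feasible in (3), and $\langle X,v\rangle\ge\min\{r,\sqrt d\}/(3H_*)$. ∎

### D.4 Proof of Corollary 2

The nonadaptive lower bound is Theorem 2. For one target, the maximizer in Proposition 2(2) satisfies the hypothesis of Theorem 2 for every adaptive procedure.

For the upper bound, mix equally a design attaining $\Gamma_s$ and a design with $\kappa\le2\kappa_*$. The resulting matrix dominates half of each of the two matrices. It therefore has $\max_c\gamma_s\le\sqrt2\,\Gamma_s$ and $\kappa\le4\kappa_*$. Apply Theorem 1 with $r=s$ and $\delta=1/4$. ∎

### D.5 Proof of Theorem 3

**Part 1.** Let $\mu$ be the procedure's average design under $\theta=0$, and let $Q=Q(\mu)$. We may assume $\Gamma_{\sqrt s}>0$. Choose $c\in\mathcal C$ and $v$ with $\|v\|_Q\le1$, $\|v\|_1\le\sqrt s$ and $\langle c,v\rangle\ge\Gamma_{\sqrt s}$.

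Following Maurey, draw $J_1,\dots,J_s$ independently with probabilities $|v_j|/\|v\|_1$, and set
$$z=\frac{\|v\|_1}s\sum_{i=1}^s\operatorname{sign}(v_{J_i})e_{J_i}.$$
Then $\mathbb Ez=v$ and $\mathbb E\|z\|_Q^2\le1+\|v\|_1^2/s\le2$. So some realization satisfies $\langle c,z\rangle\ge\Gamma_{\sqrt s}(1+\|z\|_Q^2)/3$.

The vector $\theta=z/(\sqrt n(1+\|z\|_Q^2))$ lies in $\Theta_s$ and has $n\|\theta\|_Q^2\le1/4$. Now (2) gives the first inequality. The second follows from $\gamma_s\le\sqrt s\,\gamma_{\sqrt s}$.

**Part 2: construction.** Let $M$ be a power of two with $17s^2\le M<34s^2$, and let $d=M^2$. Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(M)}\in\mathbb R^M$. Let $h_1,\dots,h_M$ be the rows of a Hadamard matrix, and let
$$\mathcal Z=\Big\{z\in\{-1,1\}^M:\Big|\sum_jz_j\Big|\le4\sqrt M\Big\}.$$
The targets are the block indicators $c_k=e_k\otimes\mathbf 1$. The arms are these targets and all vectors $h_i\otimes z$ with $z\in\mathcal Z$.

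For independent uniform signs, Paley–Zygmund gives $\mathbb P(|\langle z,x\rangle|\ge\|x\|_2/2)\ge3/16$, and Chebyshev gives $\mathbb P(z\notin\mathcal Z)\le1/16$. Hence, for $z$ uniform on $\mathcal Z$ and every $x$,
$$\mathbb P\big(|\langle z,x\rangle|\ge\|x\|_2/2\big)\ge1/8.\tag{8}$$
The uniform design on the arms $h_i\otimes z$ therefore has $Q=I\otimes\mathbb Ezz^\top\succeq I/32$, so $H_*^2\le32$.

**Nonadaptive designs.** Any design gives mass at most $1/M$ to some $c_k$. The vector $v=sc_k/M$ has $\|v\|_1=\langle c_k,v\rangle=s$ and $\|v\|_Q^2\le17s^2/M\le1$. So $\Gamma_s=s$, and Theorem 2 gives the lower bound.

**An adaptive design.** We first test the norm of every block with random sign sketches, as in [1]. Let $J=\lceil8\ln(12s)\rceil$ and $n\ge2JM$. Draw $z_1,\dots,z_J$ independently and uniformly from $\mathcal Z$. Pull each arm $h_i\otimes z_l$ exactly $\lfloor n/(2JM)\rfloor$ times. Inverting the Hadamard matrix gives an unbiased Gaussian estimate of each $\langle z_l,\theta^{(k)}\rangle$, with variance at most $4J/n$.

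Put $\lambda=\sqrt{8J\ln(24JM)/n}$. Each of the following events has probability at least $11/12$:

- All these estimates have error at most $\lambda$.
- Each nonzero block has some $l$ with $|\langle z_l,\theta^{(k)}\rangle|\ge\|\theta^{(k)}\|_2/2$. This follows from (8), since at most $s$ blocks are nonzero.

Flag a block if one of its estimates exceeds $\lambda$ in absolute value. On the two events, at most $s$ blocks are flagged. Every unflagged block has $\|\theta^{(k)}\|_2\le4\lambda$, so sparsity gives $|\langle c_k,\theta\rangle|\le4\sqrt s\,\lambda$. Report zero for these blocks.

For each flagged block, up to $s$ of them, pull $c_k$ exactly $\lfloor n/(2s)\rfloor$ times and report the average. With probability at least $11/12$, all these averages have error at most $\sqrt{8s\ln(24s)/n}$. The total failure probability is at most $1/4$, and $\lambda\lesssim L_s^2/\sqrt n$. ∎

## E Proof of Theorem 4

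Recommending the arm played in a uniformly random round turns expected regret, divided by $n$, into expected simple regret. It therefore suffices to treat simple regret.

**Construction.** Let $\epsilon=c_0\alpha$ for a small absolute constant $c_0\le1$, and set
$$\omega=\frac{2L_s}\epsilon,\qquad\rho=\epsilon^2\min\Big\{1,\frac s{L_s\sqrt n},\sqrt{\frac Kn}\Big\},\qquad\beta_j=\frac\rho d.$$
Draw $X$ from the distribution with covariance $\Sigma$, and put $v=\rho(X-\mathbb EX)/(2d)$. Then $|v_j|\le\beta_j$, so we may draw $\theta\sim\Pi_v$. The base prior $\Pi_0$ is the same for every $X$, which is what prevents the adaptive gain of Theorem 3.

For every $v$, Theorem 5 gives
$$\mathbb E\|\theta\|_0\lesssim\epsilon s,\quad\mathbb E\|\theta\|_1\lesssim\rho,\quad\sqrt n\sum_j\operatorname{Var}\theta_j\lesssim\epsilon\rho,\quad\mathrm{TV}(P_{\Pi_v},P_{\Pi_0+v})\lesssim\epsilon.\tag{9}$$

**The best arm.** Since $\Pi_v$ has mean $v$,
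$$\mathbb E\max_a\langle a,\theta\rangle\ge\mathbb E\langle X,v\rangle=\alpha\rho/2.\tag{10}$$

**The learner cannot exploit $\theta-v$.** Fix $v$ and all coordinates of $\theta$ except $j$. By (1), the function $F(x)=\mathbb E[\hat A_j\mid\theta_j=x]$ is $\sqrt n$-Lipschitz. For an independent copy $\theta_j'$,
$$\mathbb E[F(\theta_j)(\theta_j-v_j)]=\tfrac12\mathbb E[(F(\theta_j)-F(\theta_j'))(\theta_j-\theta_j')]\le\sqrt n\operatorname{Var}\theta_j.$$
Averaging, summing over $j$ and using (9), we obtain
$$\mathbb E\langle\hat A,\theta-v\rangle\lesssim\epsilon\rho.\tag{11}$$

**The learner cannot exploit $v$.** For each fixed $a\in[-1,1]^d$,
$$\mathbb E_v\langle a,v\rangle^2=\frac{\rho^2}{4d^2}\,a^\top\Sigma a\le\frac{\rho^2}{4K}.$$
The law $P_{\Pi_0}$ does not depend on $v$. So (1) and Jensen's inequality give
$$\mathbb E_v\mathrm{TV}(P_{\Pi_0},P_{\Pi_0+v})\le\tfrac14\rho\sqrt{n/K}\le\epsilon.$$
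Together with (9), this shows that $\mathbb E_v\mathrm{TV}(P_{\Pi_v},P_{\Pi_0})\lesssim\epsilon$.

If the history were drawn from $P_{\Pi_0}$, then $\hat A$ would be independent of $v$, and $\langle\hat A,v\rangle$ would have mean zero. Since $|\langle\hat A,v\rangle|\le\rho$, in the actual experiment
$$\mathbb E\langle\hat A,v\rangle\lesssim\epsilon\rho.\tag{12}$$

**Removing inadmissible parameters.** Let $\mathcal E=\{\|\theta\|_0\le s,\ \|\theta\|_1\le1\}$. Given $v$, independence of the coordinates, Markov's inequality and (9) yield
$$\mathbb E\big[\|\theta\|_1;\|\theta\|_0>s\big]\le\sum_j\mathbb E|\theta_j|\;\mathbb P(\|\theta_{-j}\|_0\ge s)\lesssim\epsilon\rho,$$
$$\mathbb E\big[\|\theta\|_1;\|\theta\|_1>1\big]\le(\mathbb E\|\theta\|_1)^2+\sum_j\operatorname{Var}\theta_j\lesssim\epsilon\rho.$$
Because $0\le\mathrm{SR}(n)\le2\|\theta\|_1$, combining these bounds with (10)–(12) gives
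$$\mathbb E[\mathrm{SR}(n);\mathcal E]\ge\rho\,(\alpha/2-C'\epsilon)$$
for an absolute constant $C'$. Choose $c_0\le1/(4C')$. Then some $\theta\in\mathcal E$ has $\mathbb E_\theta\,\mathrm{SR}(n)\ge\alpha\rho/4$, which is the claimed bound. ∎
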